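# The Price of Spelling Out Uncertainty: Nearly Tight Succinctness Bounds for ATLH

Claude

*Autonomous unpublished manuscript*

## Abstract

The logic **ATLH** of Tabatabaei and Jamroga describes strategic abilities in terms of the agents' Hartley uncertainty. It is as expressive as the strategic-epistemic logic **ATLK**, but some of its formulas of length $n$ are known to need length $2^{n-1}$ in **ATLK**.

We strengthen this bound and nearly match it from above. Consider formulas of length at most $n$ whose uncertainty operators are nested at most $d\le n$ deep, and let $\lambda=\log(16n/d)$. For large $n$ and at least three agents, the worst-case length of a shortest translation lies between $2^{n+\Omega(n/\lambda)}$ and $2^{n+O(n\log\log\lambda/\lambda)}$. It is therefore $2^{n+o(n)}$ exactly when $d=o(n)$. Unrestricted nesting forces length $(2+\varepsilon)^n$ for a small constant $\varepsilon>0$, with three agents and a fixed finite set of propositions. With one agent and an unbounded supply of propositions, a single uncertainty operator already forces length $2^{n+\Omega(n/\log n)}$.

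## 1 Introduction

Security requirements often concern how much an agent knows. A voting protocol, for instance, should leave a coercer with many candidates for the voter's ballot. Tabatabaei and Jamroga [18] proposed the logic **ATLH** for such requirements. It extends alternating-time temporal logic [2] with operators that compare an agent's uncertainty about a set of formulas with a threshold.

These operators can be eliminated in favour of knowledge operators, at a cost. The main theorem of [18] exhibits formulas of length $n$ whose **ATLK** equivalents have length at least $2^{n-1}$. The translation given there is doubly exponential even for one operator. This leaves open how much shorter **ATLH** specifications can really be.

We show that the answer depends on the nesting of uncertainty operators. Without nesting, the worst-case length of a translation is between
$$2^{\,n+\Omega(n/\log n)}\qquad\text{and}\qquad 2^{\,n+O(n\log\log\log n/\log n)}.$$
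Thus the known bound can be raised by a superpolynomial factor, although its base is optimal in this case. With nesting and three agents, the extra factors multiply and the base becomes larger than 2. The cost always remains singly exponential. Theorem 2.2 covers all nesting depths, and determines the second-order term of the exponent up to a factor $O(\log\log\lambda)$.

**Related work.** We know of no earlier improvement of the bound in [18]. That bound was obtained with formula size games [1, 4]. Succinctness over equivalence relations has its own features: Berkholz, Kuske and Schwarz [3] show that the choice of Boolean connectives causes exponential gaps in the modal logics K and T, but not in S5.

Our methods come from Boolean complexity. Polynomial-size formulas for counting [12] already give a translation of length $2^{O(n)}$, with a larger constant in the exponent. Our translation combines nested knowledge operators with carry-save addition [12] and with Sergeev's idea of counting in several number systems [15].

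The closest predecessor of our lower bound is Sergeev's extension [16] of Khrapchenko's method [8] to monotone gates of fan-in $r$. It gives size $N^{1+\Omega(1/\log r)}$ for majority on $N$ bits. Knowledge operators act as gates of unbounded fan-in, so that result does not apply directly. We also use the spectral form of Khrapchenko's method [10], the sensitive trees of Gopalan, Servedio, Tal and Wigderson [5], formula decomposition in the style of [6, 17], and the Kindler–Safra theorem [7, 9].

## 2 Logics of Knowledge and Uncertainty

We first recall the two logics and then state the result. Throughout, $\log$ denotes the binary logarithm.

### 2.1 Syntax and Semantics

**Syntax.** Fix a finite nonempty set of agents and a countably infinite set of propositions. Both logics have propositions, Boolean connectives, and the formulas $\langle\!\langle A\rangle\!\rangle X\varphi$, $\langle\!\langle A\rangle\!\rangle G\varphi$ and $\langle\!\langle A\rangle\!\rangle\varphi\,\mathcal U\psi$ for coalitions $A$. The logic **ATLK** adds $\mathcal K_a\varphi$. The logic **ATLH** instead adds $\mathcal H_a^{\otimes z}\beta$, where $\beta$ is a finite nonempty set of formulas, $z$ is a real number, and $\otimes\in\{<,\le,=,\ge,>\}$.

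**Models.** A model consists of states, a valuation, available actions, a transition function on joint actions, and an equivalence relation $\sim_a$ for each agent $a$. We write $[q]_a$ for the $\sim_a$-class of the state $q$. A strategy for $a$ picks an available action in each state, and picks the same action in $\sim_a$-related states.

**Semantic clauses.** At a state $q$:

- $\mathcal K_a\varphi$ holds if $\varphi$ holds throughout $[q]_a$.
- $\mathcal H_a^{\otimes z}\beta$ holds if $\log t\otimes z$, where $t$ is the number of different truth-value vectors that $\beta$ takes on $[q]_a$.
- $\langle\!\langle A\rangle\!\rangle\gamma$ holds if the members of $A$ have strategies such that all resulting paths satisfy $\gamma$.

In the *objective* reading of the last clause, the paths start at $q$. In the *subjective* reading, they start anywhere in $\{q\}\cup\bigcup_{a\in A}[q]_a$. Both readings occur in [18], and our results hold under either.

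### 2.2 Measuring Succinctness

We use the length measure of [18]. Every occurrence of a proposition, connective, temporal operator, $\mathcal K_a$ or $\mathcal H_a^{\otimes z}$ counts 1, and $\langle\!\langle A\rangle\!\rangle$ counts $|A|$. The *depth* of an **ATLH** formula is the largest number of $\mathcal H$ operators on a branch of its parse tree.

**Definition 2.1 (Succinctness gap).** $\mathrm{Gap}(n,d)$ is the least $L$ such that every **ATLH** formula of length at most $n$ and depth at most $d$ has an equivalent **ATLK** formula of length at most $L$.

**Theorem 2.2.** *There are constants $c,C,n_0>0$ such that, for $n\ge n_0$, $1\le d\le n$ and $\lambda=\log(16n/d)$,*
$$2^{\,n+cn/\lambda}\ \le\ \mathrm{Gap}(n,d)\ \le\ 2^{\,n+Cn\log\log\lambda/\lambda}.$$
*The upper bound holds for any number of agents. The lower bound holds if there are at least three agents; for $d=1$, one agent suffices.*

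The upper bound is proved in Section 4 and the lower bound in Section 5.

## 3 Motivating Example

Consider a referendum on $k$ proposals, where $\mathsf p_j$ records the voter's decision on proposal $j$. The formula $\mathcal H_a^{\ge k-1}\{\mathsf p_1,\dots,\mathsf p_k\}$ says that the coercer $a$ considers at least half of all ballots possible.

Write $\hat{\mathcal K}$ for $\neg\mathcal K_a\neg$. The natural translation takes the majority of the $2^k$ statements $\hat{\mathcal K}(\vec{\mathsf p}=v)$, for $v\in\{0,1\}^k$. If these statements are combined by $\neg,\wedge,\vee$ alone, Khrapchenko's bound [8] requires $\Omega(4^k)$ occurrences of them. We can do better by using the coercer's ignorance to compute.

Let $S\subseteq\{0,1\}^k$ be the set of valuations of $\vec{\mathsf p}$ that occur in the current class $[q]_a$. We say that $S$ *shatters* $J\subseteq\{1,\dots,k\}$ if its projection to $J$ is all of $\{0,1\}^J$. Call a formula *global* if it is a Boolean combination of constants and formulas beginning with $\mathcal K_a$. A global formula has a single truth value on $[q]_a$.

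**Lemma 3.1.** *Suppose that $S$ shatters $J$. Let $\theta_j$, $j\in J$, be global formulas, and let $f:\{0,1\}^J\to\{0,1\}$. Then the global formula*
$$\hat{\mathcal K}\Big(f\big((\mathsf p_j)_{j\in J}\big)\wedge\bigwedge_{j\in J}(\mathsf p_j\leftrightarrow\theta_j)\Big)$$
*has truth value $f((\theta_j)_{j\in J})$ at $q$. It can be written with length $2\sum_j|\theta_j|+O(|J|2^{|J|})$.*

*Proof.* Some state of the class satisfies all the equivalences. At each such state, the first conjunct has the stated value. For the length, write $f$ in disjunctive normal form and expand each equivalence with two copies of $\theta_j$. ∎

Thus any Boolean operation on $|J|$ global formulas needs only two copies of each.

## 4 A Short Translation of Uncertainty into Knowledge

### 4.1 A Single Operator

By carry-save addition, $M$ numbers of $L$ bits can be added, and their sum compared with a constant, in depth $O(\log(ML))$ [12]. This has the following consequence.

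> **(A)** Let $M,\Pi\ge2$ and $c_1,\dots,c_M$ be integers. The condition that $(\sum_i c_iz_i)\bmod\Pi$ lies in a given interval has a propositional formula in the bits $z_i$ of length $(M\log\Pi)^{O(1)}$.

Indeed, once the $c_i$ are reduced modulo $\Pi$, the condition says that the sum lies in one of $M$ intervals.

**Proposition 4.1.** *For all large $k$ and every $t$, the condition $|S|\ge t$ is expressed by a formula over $\mathsf p_1,\dots,\mathsf p_k$ whose only modality is $\mathcal K_a$ and whose length is $2^{k+O(k\log\log\log k/\log k)}$.*

*Proof.* Put $r=\lceil\sqrt k\rceil$ and $l=\lceil k/\log k\rceil$. Let $\mathcal P$ consist of the first $\lceil\log k\rceil$ primes. Each of them can be written with $w=O(\log\log k)$ bits.

*Case 1: $S$ shatters a given set $J$ of size $rw$.* For each $p\in\mathcal P$ we maintain a table with columns $0,\dots,l-1$. A column contains base-$p$ digits, and each digit is represented by $w$ global formulas. The invariant is
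$$\sum_{i<l}p^i\cdot(\text{sum of column }i)\equiv|S|\pmod{p^l}.$$
Initially, column 0 holds the $2^k$ bits $\hat{\mathcal K}(\vec{\mathsf p}=v)$ and the other columns are empty.

In one round, split the $M_i$ digits of each column $i$ into $\lceil M_i/r\rceil$ groups of at most $r$ digits. Replace each group by the lowest $l-i$ digits of its sum, placed in columns $i,\dots,l-1$. This preserves the invariant.

Each new bit is a function of at most $rw$ old bits, and we express it by Lemma 3.1. Starting from a length bound that is a sufficiently large constant multiple of $2^{rw}$, each round multiplies the bound by at most $3rw$.

The quantity $Z=\sum_i2^{-i}M_i$ starts at $2^k$. After a round it is at most
$$\sum_i(M_i/r+1)\,2^{1-i}\le 2Z/r+4.$$
So $Z\le9$ after $R=\lceil k/\log(r/2)\rceil$ rounds. The table then has at most $9\cdot2^l$ digits, and each of its formulas has length
$$O(2^{rw})(3rw)^R\le O(2^{rw})\cdot r2^k\cdot(6w)^R=2^{k+O(k\log\log\log k/\log k)}.$$

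Let $\Pi=\prod_{p\in\mathcal P}p^l$. Then $\Pi>k^l\ge 2^k\ge|S|$. By the Chinese remainder theorem, $|S|$ is the residue modulo $\Pi$ of a fixed weighted sum of the bits in the final tables. There are $2^{O(k/\log k)}$ such bits, and $\log\Pi=k^{O(1)}$. Hence (A) gives a formula $\mathit{Count}_J$ of the required length that tests $|S|\ge t$ whenever $S$ shatters $J$.

*Case 2: $S$ shatters no set of size $rw$.* The Sauer–Shelah lemma [14] then gives $|S|\le\sum_{i<rw}\binom ki\le k^{rw}=:Q$. Read valuations as binary numbers. The product of the positive differences between elements of $S$ is less than $2^{kQ^2}$. So one of the first $kQ^2$ primes divides none of these differences, and reduction modulo that prime is injective on $S$.

For each prime $\pi$ among the first $kQ^2$, let $\mathit{Hash}_\pi$ say that at least $t$ of the formulas $\hat{\mathcal K}(\vec{\mathsf p}\equiv z\bmod\pi)$, $0\le z<\pi$, are true. By (A), its length is $Q^{O(1)}=2^{o(k/\log k)}$. In every model it implies $|S|\ge t$.

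The required formula is
$$\bigvee_{|J|=rw}\Big(\mathit{Count}_J\wedge\bigwedge_{z\in\{0,1\}^J}\hat{\mathcal K}(\vec{\mathsf p}_J=z)\Big)\ \vee\ \bigvee_\pi\mathit{Hash}_\pi .$$
Each disjunct implies $|S|\ge t$, and the two cases give the converse. There are only $Q^{O(1)}$ disjuncts, so the length is as claimed. ∎

### 4.2 Nested Operators

*Proof of the upper bound in Theorem 2.2.* Every formula $\mathcal H_a^{\otimes z}\{\mathsf p_1,\dots,\mathsf p_k\}$ is a Boolean combination of at most two conditions $|S|\ge t$. It therefore has an **ATLK** equivalent of length $2^{k+O(\omega(k))}$, where
$$\omega(k)=k\,\frac{\log\log\log(16k)}{\log(16k)}.$$
For bounded $k$, any Boolean combination of the formulas $\hat{\mathcal K}(\vec{\mathsf p}=v)$ that expresses the condition will do.

Equivalence is preserved when formulas are substituted for the $\mathsf p_j$, so we can translate from the inside out. By induction, a formula of length $n$ has a translation of length at most
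$$n\cdot\max\prod_i2^{k_i+O(\omega(k_i))}.$$
The maximum is over branches of the parse tree, and the $k_i$ are the numbers of arguments of the $\mathcal H$ operators on the branch.

A branch has at most $d$ such operators. Also $\sum_i k_i\le n$, since each operator accounts for its own symbol and for $k_i-1$ arguments off the branch. The operators with $k_i\le\sqrt{n/d}$ contribute $O(\sqrt{nd})=O(n/\lambda)$ to $\sum_i\omega(k_i)$. The others satisfy $\log(16k_i)\ge\lambda/2$, and contribute $O(n\log\log\lambda/\lambda)$. Finally, $\log n=O(n/\lambda)$. ∎

## 5 The Succinctness Gap Exceeds $2^n$

Throughout this section, $k$ is large and $N=2^k$. Let $a,b,e$ be distinct agents. Put $a_h=a$ for odd $h$ and $a_h=b$ for even $h$, and define
$$\varphi_1=\mathcal H_{a_1}^{\ge\log(3N/2)}\{\mathsf p_1,\dots,\mathsf p_k,\mathsf p_0\},\qquad
\varphi_{h+1}=\mathcal H_{a_{h+1}}^{\ge\log(3N/2)}\{\mathsf p_1,\dots,\mathsf p_k,\langle\!\langle e\rangle\!\rangle X\varphi_h\}.$$
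The formula $\varphi_d$ has depth $d$ and length $d(k+3)-1$.

### 5.1 Class Formulas and Sensitivity

We first describe what an epistemic formula can compute inside one indistinguishability class whose contents depend on a bit string $x$.

**Definition 5.1 (Class formula).** Fix a nonempty index set $I$ with $|I|\le3N$. A *class formula* is a tree built from leaves by binary $\wedge,\vee$ and unary $\exists,\forall$. A leaf is a family $(f_i)_{i\in I}$ of Boolean functions of $x$. A class formula $\Phi$ defines a family $(\Phi_i)_{i\in I}$ in which $\wedge$ and $\vee$ act at each index separately, and
$$(\exists\Phi)_i=\bigvee_{j\in I}\Phi_j,\qquad(\forall\Phi)_i=\bigwedge_{j\in I}\Phi_j .$$
A leaf is *trivial* if each $f_i$ is constant; the constant may depend on $i$. The *size* of $\Phi$ is its number of nontrivial leaves. Its *degree* is the largest degree of a leaf function as a real multilinear polynomial.

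By De Morgan's laws, class formulas can be negated without changing size or degree. The *sensitivity* $\operatorname{sens}(F,x)$ is the number of coordinates whose flip at $x$ changes $F$.

**Theorem 5.2.** *There is a constant $0<c_0\le1$ with the following property. Let $k$ be large and put $\Gamma=2^{k+c_0k/\log k}$. If $\Phi$ is a class formula on $\{0,1\}^N$ of degree at most 1 and size at most $\Gamma$, then for every index $i$ and uniformly random $x$,*
$$\Pr[\operatorname{sens}(\Phi_i,x)\ge N/2]\le N^{-10}.$$

The full proof is in the appendix. Its main step concerns formulas of a certain size $T=2^{\Theta(\log^2k)}$. Such a formula is close to a low-degree function after a random restriction that leaves a $k^{12}/T$ fraction of the variables free. This improves on the fraction $1/T$ by a polynomial factor. The step can be repeated $\Theta(k/\log^2k)$ times, for a total gain of $2^{\Omega(k/\log k)}$.

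### 5.2 The Lower Bound

**Theorem 5.3.** *For all large $k$ and all $d\ge1$, every **ATLK** formula equivalent to $\varphi_d$ contains at least $\Gamma^d$ occurrences of $\mathsf p_0$.*

*Proof.* Index the coordinates of $\{0,1\}^N$ by $v\in\{0,1\}^k$. Let $Y$ be the set of strings of Hamming weight $N/2$. It contains at least a $1/(N+1)$ fraction of all strings. A *lower neighbour* of $y\in Y$ is obtained by changing one 1 to 0.

**The model.** There are layers $1,\dots,d$ and a sink. Layer $h$ consists of blocks $C(\vec y,x)$, one for each $\vec y\in Y^{h-1}$ and $x\in\{0,1\}^N$. For each $v$, a block has a *passive* state and a *variable* state, and $(\mathsf p_1,\dots,\mathsf p_k)$ has value $v$ in both. The passive state with $v=0^k$ is the *entry* of the block.

In layer 1, the variable state for $v$ satisfies $\mathsf p_0$ iff $x_v=1$. All truth values not yet specified are false.

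In a block $C(\vec y y,x)$ of layer $h+1$, the variable state for $v$ has the following successors:

- the entries of $C(\vec y,z)$ for all lower neighbours $z$ of $y$;
- the entry of $C(\vec y,y)$, if $x_v=1$.

Every other state has the sink as its only successor.

Agent $e$ chooses the successor, and all other agents have a single action. On layer $h$, the classes of $a_h$ are the blocks, while the whole layer is one class of $a_{h+1}$. The sink forms its own class. Agents other than $a,b$ distinguish all states.

By induction on $h$, the last argument of $\varphi_h$ is false at the passive states of a block $C(\vec y,x)$ in layer $h$, and true at the variable state for $v$ iff $x_v=1$. The block thus realizes $N+|x|$ truth-value vectors. Hence
$$\varphi_h\text{ holds on }C(\vec y,x)\iff|x|\ge N/2.\tag{1}$$

**Removing coalitions.** No path repeats a state other than the sink. In the objective reading, $\langle\!\langle A\rangle\!\rangle$ therefore acts as the **CTL** path quantifier $\mathsf E$ if $e\in A$, and as $\mathsf A$ otherwise.

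A state with several successors has no predecessor, so $e$'s choices for different starting states can be combined freely. The subjective reading therefore only adds a prefix saying that everybody in $A\cap\{a,b\}$ knows the resulting formula. Knowledge operators of the remaining agents can be deleted.

On this model, then, every **ATLK** formula can be rewritten using Boolean connectives, **CTL** operators, $\mathcal K_a$, $\mathcal K_b$, and a primitive operator $E_{ab}$ for mutual knowledge. The number $\ell(\cdot)$ of occurrences of $\mathsf p_0$ does not change. Formulas beginning with $\mathcal K_{a_{h+1}}$ or $E_{ab}$ are constant on layer $h$.

**Active nodes.** A *node* is an occurrence of a subformula that begins with an epistemic operator. It is an *$a_h$-node* if that operator is $\mathcal K_{a_h}$. The *region* of a node consists of the subformula occurrences reached by descending from its argument, stopping at and including the next nodes. These next nodes are its *children*.

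Let $g$ be an $a_h$-node. We define when $g$ is *active* for a sequence in $Y^{h-1}$.

- For $h=1$, it is active if $\mathsf p_0$ belongs to its region.
- For $h>1$, it is active for $\vec y y$ if some $\theta$ in its region has one truth value at the entry of $C(\vec y,y)$, and the opposite value at the entries of $C(\vec y,z)$ for all lower neighbours $z$ of $y$.

For $\vec y\in Y^{h-1}$, put
$$s_h(g,\vec y)=[g\text{ is active for }\vec y\,]+\sum_{g'}s_h(g',\vec y),$$
where $g'$ ranges over the children of $g$ that are $a_h$-nodes.

**Claim 1.** *The value of $g$ on $C(\vec y,x)$, as a function of $x$, is computed by a class formula of degree at most 1 and size at most $s_h(g,\vec y)$.*

We use induction on $g$. Unfold the temporal operators in the region of $g$ by
$$\mathsf Q(\theta\,\mathcal U\theta')\equiv\theta'\vee(\theta\wedge\mathsf QX\,\mathsf Q(\theta\,\mathcal U\theta')),\qquad \mathsf QG\theta\equiv\theta\wedge\mathsf QX\,\mathsf QG\theta,\tag{2}$$
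where $\mathsf Q\in\{\mathsf E,\mathsf A\}$, and do not unfold under $X$. The argument of $g$ becomes a Boolean combination of propositions, formulas $\mathsf QX\theta$ with $\theta$ in the region, and children of $g$. Each child occurs at most once outside the formulas $\mathsf QX\theta$.

Take $I=\{0,1\}^k\times\{*,0,1\}$. The index $(v,*)$ stands for the passive state for $v$. For $j\in\{0,1\}$, the index $(v,j)$ stands for the variable state under the assumption $x_v=j$.

For fixed $\vec y$, an index determines a valuation and a set of successors. So propositions and formulas $\mathsf QX\theta$ become trivial leaves. So do the children that are not $a_h$-nodes. Insert the class formulas for the remaining children, and call the result $\Theta$.

Let $\Lambda$ be the leaf with $\Lambda_{(v,*)}=0$ and $\Lambda_{(v,j)}=[x_v\ne j]$. Then $g$ is computed by $\forall(\Lambda\vee\Theta)$.

If $g$ is inactive, then $\Theta_{(v,0)}=\Theta_{(v,1)}$. For $h=1$ this is because $\mathsf p_0$ is absent from the region. For $h>1$, the additional successor contributes no new truth value of any $\theta$ in the region. So $\forall\Theta$ computes an inactive $g$, and the leaf $\Lambda$ is not needed. This proves Claim 1.

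**Claim 2.** *For uniformly random $\vec y\in Y^{h-1}$, we have $\mathbb E\,s_h(g,\vec y)\le\ell(g)/\Gamma^{h-1}$.*

For $h=1$ this holds because different nodes have disjoint regions. Now let $g$ be an $a_{h+1}$-node and fix $\vec y\in Y^{h-1}$. Let $t$ be the sum of $s_h(g',\vec y)$ over the children $g'$ of $g$ that are $a_h$-nodes. We show that
$$\Pr_{y\in Y}[g\text{ is active for }\vec y y]\le t/\Gamma.\tag{3}$$
We may assume $t\le\Gamma$. For $\theta$ in the region of $g$, let $F_\theta(z)$ be its value at the entry of $C(\vec y,z)$.

On these entries, propositions, formulas beginning with $\mathsf QX$, and children other than $a_h$-nodes are constant. By (2), $F_\theta$ is a Boolean combination of the $a_h$-children in which each occurs at most once. By Claim 1, it has a class formula of degree at most 1 and size at most $t$.

At most $t$ children define nonconstant functions. Up to negation, every nonconstant $F_\theta$ is the function of such a child, or of a binary subformula that has such children below both arguments. So there are at most $2t$ nonconstant functions $F_\theta$, up to negation.

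If $g$ is active, one of them has sensitivity at least $N/2$ at $y$. By Theorem 5.2, this has probability at most $2t(N+1)N^{-10}$. Since $\Gamma\le N^2$, inequality (3) follows.

Average (3) over $\vec y$ and apply the claim for $h$. The probability that $g$ is active is then at most $\sum\ell(g')/\Gamma^h$, summed over its $a_h$-children. The $a_{h+1}$-children are covered by induction on $g$. Since different children are disjoint subformulas, this proves Claim 2.

Finally, let $\psi$ be equivalent to $\varphi_d$, and put $g=\mathcal K_{a_d}\psi$. By (1), for every $\vec y\in Y^{d-1}$ the node $g$ computes $[\,|x|\ge N/2\,]$. This function has sensitivity $N/2$ throughout $Y$. Claim 1 and Theorem 5.2 give $s_d(g,\vec y)>\Gamma$ for every $\vec y$. By Claim 2, $\ell(\psi)>\Gamma^d$. ∎

For $d=1$, the agents $b$ and $e$ can be omitted from the construction.

*Proof of the lower bound in Theorem 2.2.* Let $k_0$ be a sufficiently large constant and let $n\ge k_0$. Put $d'=\min(d,\lfloor n/k_0\rfloor)$ and $k=\lfloor n/d'\rfloor-3$. Then $k\ge k_0-3$ and $|\varphi_{d'}|\le n$. Moreover, $d'k\ge n-4d'\ge n/2$ and $\log k=O(\lambda)$. By Theorem 5.3,
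$$\log\mathrm{Gap}(n,d)\ \ge\ n-4d'+\frac{c_0d'k}{\log k}\ \ge\ n+\frac{c_0d'k}{2\log k}\ =\ n+\Omega(n/\lambda).\qquad∎$$

**Corollary 5.4.** *There are $\varepsilon>0$ and arbitrarily long **ATLH** formulas $\varphi$, over three agents and a fixed finite set of propositions, whose **ATLK** equivalents all have length at least $(2+\varepsilon)^{|\varphi|}$.*

*Proof.* Fix a large $k$ with $\Gamma\ge2^{k+4}$. Take the formulas $\varphi_d$ and put $2+\varepsilon=2^{(k+4)/(k+3)}$. ∎

## 6 Conclusion

We have bounded the cost of replacing uncertainty by knowledge at every nesting depth. With at least three agents, the cost exceeds $2^n$ by a superpolynomial factor at all depths. It is $2^{n+o(n)}$ precisely when the depth is sublinear in the length, and it is singly exponential in all cases.

Two questions remain. The second-order terms in Theorem 2.2 differ by a factor $O(\log\log\lambda)$, and we do not know which is closer to the truth. We have also not determined the base of the exponential for unrestricted nesting. Our proof shows that it exceeds 2, but only by a very small margin.

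## A Detailed Proofs

This appendix proves Theorem 5.2.

### A.1 Notation and Tools

We assume that $k$ is sufficiently large, and put
$$D=k^3,\quad m=k^5,\quad P=k^{12},\quad B=P^{27},\quad \kappa=\lceil100\ln(B+1)\rceil,\quad T=P^{31(\kappa+1)}.$$
Thus $\log T=\Theta(\log^2k)$. All functions are defined on a Boolean cube of dimension at most $N$, with uniform measure $\mu$. A set is *negligible* if its measure is at most $2^{-m+O(k)}$, with an absolute implied constant. A union of $2^{O(k)}$ negligible sets is negligible.

A class formula is *small* if it has size at most $T$ and degree at most $D$. A *gate* is a formula $\exists\Theta$ or $\forall\Theta$, and $\Theta$ is its *body*. The value of a gate does not depend on the index. The *inputs* of a formula are its maximal gates together with its leaves outside all gates.

Two functions *change in step* on an edge of the cube if both are 1 at one end and both are 0 at the other. We write $G_F$ for the graph of edges on which $F$ changes.

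For a graph $H$, let $H[\Omega]$ be the subgraph induced on $\Omega$, and let $\|H\|$ be the spectral norm of the adjacency matrix. This norm is monotone under taking subgraphs, subadditive under unions, and at most the maximum degree. For a bipartite graph whose sides have degrees at most $d_1$ and $d_2$, it is at most $\sqrt{d_1d_2}$.

A *$p$-restriction* treats the variables independently. It leaves each one free with probability $p$, and otherwise fixes it uniformly at random.

Let $W^{>D}(F)=\sum_{|V|>D}\hat F(V)^2$ be the Fourier weight of $F$ above degree $D$. Let $\operatorname{dist}(F)$ be the least probability with which $F$ differs from a Boolean function of degree at most $D$. We use two known results.

> **(NS)** A Boolean function of degree at most $D$ has sensitivity at most $2D^2$ at every point [11].

> **(KS)** There is an absolute constant $C_0$ such that $\operatorname{dist}(F)\le C_0^D\,W^{>D}(F)$ for every Boolean $F$.

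To obtain (KS), use [7, Theorem 1.7]. It states that, for an absolute constant $C_1$, the condition $W^{>D}(F)\le\epsilon\le2^{-C_1D}$ implies
$$\operatorname{dist}(F)\le\epsilon+\epsilon^2(2\ln(1/\epsilon))^D/D!.$$
The right side is at most $(1+2^D)\epsilon$. If $W^{>D}(F)>2^{-C_1D}$, then (KS) holds trivially for $C_0\ge2^{C_1}$.

### A.2 Cutting a Formula into Pieces

**Lemma A.1.** *Let $u\ge1$ and $w>0$. Give the leaves of a class formula $\Phi$ nonnegative weights, and suppose that all but one of them have total weight at most $uw$. Then $\Phi$ is equivalent to a "skeleton" with at most $27u$ leaves, into which formulas called "pieces" are substituted.*

*Each piece is a leaf of $\Phi$, or has weight at most $w$ and arises from a subformula of $\Phi$ by replacing one of its subformulas by a constant. If $\Phi$ has no quantifiers, neither does the skeleton.*

*Proof.* Mark the exceptional leaf. Scan the other leaves from left to right and add up their weights. Whenever the sum exceeds $w/2$, mark the current leaf and reset the sum. This marks $t\le3u$ leaves in total, and every run of consecutive unmarked leaves has weight at most $w/2$.

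Call a vertex of the tree *special* if it is a marked leaf or has marked leaves below both children. There are $2t-1$ special vertices. Above each is a path, possibly empty, that leads to the next special vertex or through the root. This path and the subformulas attached to it form a context $\Theta[\cdot]$. Its leaves form at most two unmarked runs, so its weight is at most $w$.

Monotonicity gives
$$\Theta[\Xi]\equiv\Theta[0]\vee(\Theta[1]\wedge\Xi)$$
whenever the path has no quantifier, and also whenever $\Xi$ does not depend on the index. If the path has quantifiers, split it at the lowest one and apply the identity to both parts. Each context is thus replaced by at most four pieces. The total number of pieces is at most $t+4(2t-1)\le27u$. ∎

### A.3 Counting Evasive Subcubes

A $j$-dimensional subcube is *evasive* for $F$ if the restriction of $F$ to it has decision-tree depth $j$. Let $\operatorname{ev}_j(F)$ be the expected number of evasive $j$-dimensional subcubes through a random point. As in [5], we have
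$$\mathbb E_x\binom{\operatorname{sens}(F,x)}j\le\operatorname{ev}_j(F),\qquad W^{>j}(F)\le\operatorname{ev}_j(F),\qquad \mathbb E_\rho\operatorname{ev}_j(F|_\rho)=p^j\operatorname{ev}_j(F),\tag{4}$$
where $\rho$ is a $p$-restriction.

The first inequality holds because $j$ sensitive directions span an evasive subcube. For the second, fix a set $V$ of $j$ directions. The sum $\sum_{V'\supseteq V}\hat F(V')^2$ is the mean square of the top Fourier coefficient of $F$ on subcubes with directions $V$. That coefficient vanishes unless the subcube is evasive, and we sum over $V$. The third statement holds because $V$ stays free with probability $p^j$.

A *query tree* is a decision tree whose queries are arbitrary Boolean functions. A point $z$ is *$\sigma$-tame* for the tree if:

1. each function queried on $z$ has sensitivity at most $\sigma$ at $z$;
2. at most $\sigma$ directions are sensitive at $z$ for at least one queried function that returns 1.

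The next proof combines the sensitive trees of [5] with an encoding in the style of [13].

**Lemma A.2.** *If a query tree computes $F$, and all but a $\delta$ fraction of points are $\sigma$-tame for it, then $\operatorname{ev}_j(F)\le(32\sigma)^j+(2N)^j\delta$.*

*Proof.* Subcubes that contain a point that is not tame contribute at most $N^j2^j\delta$. We encode each remaining evasive subcube $Q$ by a point $z(Q)\in Q$ and one of at most $(16\sigma)^j$ advice strings. This suffices, since $Q$ has $2^j$ points.

In dimension 0, the point $z(Q)$ is the only point of $Q$. Otherwise, follow the query tree until it first queries a function $f$ that is not constant on $Q$. This function is queried on every point of $Q$.

Among the trees in $G_f[Q]$ whose edges have distinct directions, choose one with the most edges. Let $V$ be its set of directions. No vertex of the tree is sensitive in another direction of $Q$, since otherwise we could add an edge. Translating the tree in such a direction therefore preserves its $f$-values, and gives another tree of maximum size. By repetition, all its translates along the directions of $Q$ outside $V$ have the same $f$-values.

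Since $Q$ is evasive, some assignment to $V$ leaves an evasive subcube $Q'$. Let $z(Q)$ agree with $z(Q')$ outside $V$. On $V$, let it agree with a vertex of the tree at which $f=1$.

To decode, we trace the translate of the tree that passes through $z(Q)$.

- By condition 2, its first edge is one of at most $\sigma$ possibilities. This edge identifies $f$ as the first queried function that changes on it, because the earlier ones are constant on $Q$.
- Given $|V|$, the rooted ordered shape of the tree has at most $4^{|V|}$ possibilities.
- By condition 1, each further edge has at most $\sigma$ possibilities.
- The assignment that defines $Q'$ has $2^{|V|}$ possibilities.

We now know $V$ and $z(Q')$, and continue recursively. The sequence of sizes $|V|$ has at most $2^j$ possibilities. Altogether there are at most $(16\sigma)^j$ advice strings. ∎

Each function $\Phi_i$ has a *standard query tree*, which evaluates the gates from the inside out. For a gate $\exists\Theta$, substitute the known values of the gates within $\Theta$. Then query the resulting functions $\Theta_j$, $j\in I$, until one returns 1 or the indices run out. For $\forall\Theta$, do the same with $\neg\Theta_j$. Finally, query $\Phi_i$ with all gate values substituted.

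Every query is a Boolean combination of leaves at a single index. On a given point, each leaf takes part in at most one query that returns 1.

**Corollary A.3.** *If $\Phi$ has size $s$ and degree at most $D$, then $\operatorname{sens}(\Phi_i,x)\le Ps$ outside a set of measure at most $2^{-m}$.*

*Proof.* We may assume $s\ge1$. By (NS), every point is $2D^2s$-tame for the standard query tree. Lemma A.2 and (4) give $\mathbb E\binom{\operatorname{sens}}m\le(64k^6s)^m$. Where the sensitivity exceeds $Ps$, the binomial coefficient is at least $(Ps/m)^m=(k^7s)^m$. Markov's inequality finishes the proof. ∎

### A.4 From Spectral Norms to Degrees

**Lemma A.4.** *Let $H$ be a union of subgraphs $H_j$ of the cube. Suppose that membership of an edge in $H_j$ depends only on the values, at its two ends, of a tuple $\mathbf f_j$ of Boolean functions. Let $\Omega$ have negligible complement, and let $\tau\ge1$. Suppose that, for each $j$ and at each point of $\Omega$, at most $\tau$ directions change $\mathbf f_j$. Then, outside a negligible set,*
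$$\deg_H(x)\le2\|H[\Omega]\|+2m\tau.$$

*Proof.* Let $A$ be the set where the inequality fails. Let $U$ be the set of points within distance 1 of the complement of $\Omega$; it is negligible. Suppose for a contradiction that $\mu(A)>\max(2^{-m},8N^2\mu(U))$.

Start a continuous-time walk $X_t$ uniformly on $A$, flipping each coordinate at rate 1. Let $\nu_t$ be its law. Its density relative to $\mu$ is at most $1/\mu(A)$, so $\Pr[X_t\in U]\le1/(8N^2)$ at all times. Put $t_0=1/(4\tau)$.

Suppose that the edge in direction $v$ at $X_0$ lies in $H_j$. The edge in direction $v$ at $X_t$ stays in $H_j$ until a step changes $\mathbf f_j$ at one of its ends. Such steps occur at rate at most $2\tau$ outside $U$, and at rate at most $N$ inside $U$. Summing over $v$ and averaging gives
$$\mathbb E\deg_H(X_t)\ge(1-2\tau t)\,\mathbb E\deg_H(X_0)-t/8.$$
Outside $U$, the degrees in $H$ and $H[\Omega]$ coincide. So for $t\le t_0$,
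$$\mathbb E\deg_{H[\Omega]}(X_t)\ge\tfrac12\mathbb E\deg_H(X_0)-\tfrac14>\|H[\Omega]\|+m\tau-\tfrac14.\tag{5}$$

For $t>0$, the derivative of the entropy of $\nu_t$, in natural units, is
$$\sum_{\{x,x'\}}(\nu_t(x)-\nu_t(x'))\ln\frac{\nu_t(x)}{\nu_t(x')}\ \ge\ 4\mathcal E_t,\qquad \mathcal E_t=\sum_{\{x,x'\}}\Big(\sqrt{\nu_t(x)}-\sqrt{\nu_t(x')}\Big)^2,$$
where the sums run over the edges of the cube. The entropy can increase by at most $\ln(1/\mu(A))\le m\ln2$. Hence $\mathcal E_t\le m\tau\ln2$ for some $t\in(0,t_0]$. For this $t$,
$$\mathbb E\deg_{H[\Omega]}(X_t)=\sum_{\{x,x'\}\in H[\Omega]}(\nu_t(x)+\nu_t(x'))\le\sum_{\{x,x'\}\in H[\Omega]}2\sqrt{\nu_t(x)\nu_t(x')}+\mathcal E_t .$$
Since $\sqrt{\nu_t}$ is a unit vector, this is at most $\|H[\Omega]\|+m\tau\ln2$. That contradicts (5). ∎

Suppose that some inputs of a formula $\Theta$ are declared *major*. An edge is *residual* for $\Theta_i$ if $\Theta_i$ changes on it, but no major input, evaluated at index $i$, changes in step with $\Theta_i$.

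**Lemma A.5.** *Let $\Theta$ be small and let $w\ge B$. Suppose that all but one of its inputs have total size at most $w$, and that every input that is not major has size at most $w/B$. Then, for each $i$ and outside a negligible set, at most $w/P^7$ residual edges of $\Theta_i$ meet a point.*

*Proof.* Fix $i$ and put $u=P^9$, so that $B=u^3$. View $\Theta$ as a quantifier-free formula whose leaves are its inputs, weighted by size. Apply Lemma A.1 with piece weight $w/u$, and disregard the pieces that consist of one major input. At most $27u$ pieces remain, each of size at most $w/u$.

For a piece $f$, let $H_f$ be its graph of residual edges, and put $H=\bigcup_fH_f$. Whenever $\Theta_i$ changes, some piece changes in step with it. So $H$ contains every residual edge of $\Theta_i$.

Let $\Omega$ be the set on which all pieces and inputs obey the bound of Corollary A.3. Its complement is negligible.

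Consider a subformula $f=f_1\vee f_2$ of a piece, above the inputs. Represent $H_f[\Omega]$ by a matrix whose rows are the points with $f=1$ and whose columns are those with $f=0$. The edges in rows with $f_1=1$ belong to $H_{f_1}$, and all others belong to $H_{f_2}$. Hence
$$\|H_f[\Omega]\|^2\le\|H_{f_1}[\Omega]\|^2+\|H_{f_2}[\Omega]\|^2.$$
For a conjunction, partition the columns instead.

A major input has no residual edges. Any other input, of size $s'\le w/B$, contributes at most $(Ps')^2$. Each piece therefore satisfies $\|H_f[\Omega]\|^2\le P^2(w/u)(w/B)$, and so $\|H[\Omega]\|\le27Pw/u$.

Membership in $H_f$ is determined by the values of $f$ and its major inputs. Thus Lemma A.4 applies with $\tau=2Pw/u$. It bounds the degree by $(54+4m)Pw/u\le w/P^7$. ∎

### A.5 The Spectral Norm of a Gate

The second step of the next proof is a spectral variant of Sergeev's extension of Khrapchenko's method [16]. Lemma A.5 allows us to use it although the fan-in is unbounded.

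**Lemma A.6.** *If $g_0$ is a small gate of size $s\ge P^{31\kappa}$, then $\|G_{g_0}[\Omega]\|\le s/P^2$ for some $\Omega$ with negligible complement.*

*Proof.* For each gate $g$ in $g_0$, including $g_0$ itself, let $g^*$ be a largest gate among the inputs of its body. Put $w_g=\operatorname{size}(g)-\operatorname{size}(g^*)$, or $w_g=\operatorname{size}(g)$ if there is no such gate.

A nontrivial leaf counts towards $w_g$ for the innermost gate containing it. After that, it counts only when the size of the enclosing gate at least doubles. Hence
$$\sum_gw_g\le s(1+\log s)\le ks.\tag{6}$$

In the body of $g$, declare $g^*$ major, together with all gate inputs of size greater than $w_g/B$. There are at most $B$ major inputs. Let $R_g$ consist of the edges on which $g$ changes and no major input changes in step with it.

*Step 1: bounding $R_g$.* Take an edge of $R_g$ with $g(x)=1$ and $g(x')=0$. Then $g^*(x)\le g^*(x')$. By monotonicity, $g$ still changes on this edge after $g^*$ is replaced by the constant $g^*(x)$. The two possible replacements give formulas of size $w_g$. By Corollary A.3, $R_g$ has degree at most $2Pw_g$ outside a negligible set. If there is no $g^*$, apply the corollary to $g$ itself. If $w_g=0$, then $R_g$ is empty.

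Now suppose that $w_g\ge B$. If $g=\exists\Theta$ and $g(x)=1$, choose $i$ with $\Theta_i(x)=1$. Every edge of $R_g$ at $x$ is residual for $\Theta_i$. Applying Lemma A.5 to all indices bounds the degree on the side $g=1$ by $w_g/P^7$, outside a negligible set. For $g=\forall\Theta$, the same holds on the side $g=0$.

By (6), at most $ks$ gates have $w_g>0$. So there is a single $\Omega$, with negligible complement, for which the numbers $r_g=\|R_g[\Omega]\|$ satisfy
$$r_g\le2w_g/P^3\ \text{ if }w_g\ge B,\qquad r_g\le2PB\ \text{ if }0<w_g<B,\qquad r_g=0\ \text{ if }w_g=0.\tag{7}$$

*Step 2: a recurrence.* Put $n_g=\|G_g[\Omega]\|$ and $\chi=\kappa/(\kappa-1)$. We claim that
$$n_g^\chi\le(2r_g)^\chi+\sum_{f\text{ major}}n_f^\chi.\tag{8}$$
This is clear if $n_g=0$ or there is no major input. Otherwise, choose nonnegative unit vectors $\alpha$ on $\Omega\cap g^{-1}(1)$ and $\beta$ on $\Omega\cap g^{-1}(0)$ such that $n_g=\sum\alpha(x)\beta(x')$, summed over the edges of $G_g[\Omega]$.

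For a major input $f$, put $\vartheta_f=\|\alpha|_{f=1}\|\cdot\|\beta|_{f=0}\|$. The edges on which $f$ changes in step with $g$ contribute at most $\vartheta_fn_f$ to the sum. Let $f_1$ maximize $\vartheta_f$, and put $\vartheta=\vartheta_{f_1}$ and $\eta=2\sqrt{1-\vartheta^2}$.

An edge on which $f_1$ does not change in step with $g$ has $f_1(x)=0$ or $f_1(x')=1$. Both $\|\alpha|_{f_1=0}\|$ and $\|\beta|_{f_1=1}\|$ are at most $\eta/2$. So the edges of this kind that lie in a given graph $H$ contribute at most $\eta\|H\|$. It follows that
$$n_g\le\vartheta\,n_{f_1}+\min(\vartheta,\eta)\sum_{f\ne f_1}n_f+\tfrac12\min(1,\eta)\cdot2r_g.$$
By Hölder's inequality, (8) holds if the $\kappa$-th powers of these at most $B+1$ coefficients sum to at most 1.

- If $\vartheta\le0.99$, their sum is at most $(B+1)\,0.99^\kappa\le1$.
- If $\vartheta>0.99$, then $\eta<0.3$, and their sum is at most $\vartheta^2+4B\cdot0.3^{\kappa-2}(1-\vartheta^2)\le1$.

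*Step 3: solving the recurrence.* Iterating (8) gives $n_{g_0}\le2(\sum_gr_g^\chi)^{1/\chi}$. Split the sum according to (7), and use (6) and $s^{1/\kappa}\ge P^{31}$. This gives
$$n_{g_0}\le\frac{4ks}{P^3}+4PB\,(ks)^{1-1/\kappa}\le\frac{8ks}{P^3}\le\frac s{P^2}.\qquad∎$$

### A.6 One Round of Restrictions

**Proposition A.7.** *Let $\Phi$ be small, and let $\rho$ be a $p$-restriction with $p=P/T$. Then $\mathbb E\operatorname{dist}(\Phi_i|_\rho)\le2^{-D}$ for every $i$.*

*Proof.* Put $u=P^4$ and $w=T/u$. By Lemma A.1, $\Phi$ has a skeleton with at most $27u$ pieces, each of size at most $w$. In each piece, declare major the inputs of size greater than $w/B=P^{31\kappa}$. These inputs are gates, and their total size over all pieces is at most $27T$.

Let $H$ be the union of the graphs $G_g$ over all major inputs $g$. By Lemma A.6 and Corollary A.3, there is an $\Omega$ with negligible complement such that $\|H[\Omega]\|\le27T/P^2$ and every major input has sensitivity at most $Pw=T/P^3$ on $\Omega$. By Lemma A.4, $\deg_H\le55T/P^2$ outside a negligible set.

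By Lemma A.5, outside another negligible set, each piece at each index has at most $w/P^7$ residual edges at a point.

Consider the standard query tree of the skeleton, with the pieces as its leaves. An edge that changes a queried function changes one of the pieces in that query. It therefore lies in $H$, or is residual for that piece at the queried index. Each piece takes part in at most one query that returns 1. So, outside a negligible set, both tameness conditions hold with
$$55T/P^2+27u\cdot w/P^7\le56T/P^2=:\sigma.$$

For a negligible measure $\delta$ we have $(2N)^D\delta\le1$. By (KS), (4) and Lemma A.2,
$$\mathbb E\operatorname{dist}(\Phi_i|_\rho)\le C_0^Dp^D\big((32\sigma)^D+1\big)\le2\,(1792\,C_0/P)^D\le2^{-D}.\qquad∎$$

### A.7 Proof of Theorem 5.2

Put $p=P/T$ and $L=T/27$. For $h\ge1$, let $\epsilon_h$ be the supremum of $\mathbb E\operatorname{dist}(\Phi_i|_\rho)$, where $\rho$ is a $p^h$-restriction, over all indices $i$ and all class formulas $\Phi$ of degree at most 1 and size at most $L^h$. Proposition A.7 gives $\epsilon_1\le2^{-D}$.

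By Lemma A.1, a formula of size at most $L^{h+1}$ has a skeleton with at most $T$ pieces, each of size at most $L^h$. Apply a $p^h$-restriction. Then replace every piece, at every index, by a nearest Boolean function of degree at most $D$. The expected fraction of points at which anything changes is at most $3NT\epsilon_h$.

The result is a small formula, so Proposition A.7 applies to it under a further $p$-restriction. The two restrictions compose to a $p^{h+1}$-restriction, and the second preserves the expected fraction of changed points. Hence
$$\epsilon_{h+1}\le3NT\epsilon_h+2^{-D}.$$
It follows that $\epsilon_h\le(4NT)^h2^{-D}\le N^{-12}$ for all $h\le k$.

Let $h$ be the largest integer with $p^hN\ge16D^2$. Then $h=\Theta(k/\log^2k)$, and
$$L^h=p^{-h}(P/27)^h\ \ge\ \frac N{16D^2T}\,(P/27)^h\ =\ 2^{k+\Omega(k/\log k)}.$$
Choose $c_0\le1$ so that $\Gamma\le L^h$ for all large $k$.

Let $F=\Phi_i$ be as in the theorem. Draw $x$ uniformly. Independently leave each coordinate free with probability $p^h$, and fix the other coordinates as in $x$. This gives a $p^h$-restriction $\rho$, and $x$ is uniform in its subcube. Let $F^*_\rho$ be a nearest Boolean function of degree at most $D$ to $F|_\rho$.

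Suppose that $\operatorname{sens}(F,x)\ge N/2$. The number of sensitive directions left free is then binomial with mean at least $8D^2$. By Chebyshev's inequality, it exceeds $2D^2$ with probability at least $1/2$. When it does, (NS) shows that $F|_\rho$ and $F^*_\rho$ differ at $x$ or at one of its neighbours in the subcube. The overall probability of such a difference is at most $(N+1)\epsilon_h$. Therefore
$$\Pr[\operatorname{sens}(F,x)\ge N/2]\le2(N+1)N^{-12}\le N^{-10}.\qquad∎$$
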